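\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}

\def\zo{\{0,1\}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dim}{\operatorname{Dim}}

\title{Simple Complexity at Every Length:\\ A Gap and a Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simple Complexity at Every Length}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An $n$-bit string $x$ has simple complexity if $C^{(2)}(x \mid n) = C(C(x \mid n) \mid n)$ is small. Zimand proved a sharpened symmetry-of-information theorem for such strings. We ask when all the prefixes $X_n$ of an infinite sequence $X$ have simple complexity, and we find a gap. If $C^{(2)}(X_n \mid n) \leq c$ for all $n$, then either $X$ is computable, or, up to an additive constant, $C(X_n \mid n)$ grows on every interval at a rate between $\eps$ and $1-\eps$, where $\eps = 2^{-2^{c+O(1)}}$. This is optimal at both ends, up to the $O(1)$ term. We characterize the complexity functions and the effective dimensions of these sequences. For a Martin-L\"of random $X$ and large $M$, the maximum of $C^{(2)}(X_n \mid n)$ over $M/2 \leq n \leq M$ is $\log\log M + O(1)$. Finally, we show that further iteration gives no new sequences: for each $k \geq 2$, $C^{(k)}(X_n \mid n)$ is bounded if and only if $C^{(2)}(X_n \mid n)$ is bounded.
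\end{abstract}

\section{Introduction}

Let $X$ be an infinite binary sequence, let $X_n$ be its prefix of length $n$, and let
\[
f_X(n) = C(X_n \mid n),
\]
where $C$ is plain Kolmogorov complexity. This function lies between $0$ and $n+O(1)$, and two classical theorems describe the extremes. By the Meyer--Loveland theorem~\cite{Lov69}, $f_X$ is bounded if and only if $X$ is computable. By a theorem of Martin-L\"of~\cite{ML71}, $n - f_X(n)$ is never bounded. In other words, no sequence has only random prefixes.

Zimand~\cite{Zim11,Zim12} identified a property that the strings at both extremes share. An $n$-bit string $x$ has \emph{simple complexity} if
\[
C^{(2)}(x \mid n) = C(C(x \mid n) \mid n)
\]
is bounded by a constant. This property removes the $O(\log n)$ error from the Kolmogorov--Levin theorem. Namely, put $I(x:y) = C(y \mid n) - C(y \mid x,n)$. Zimand showed that if $x$ and $y$ are $n$-bit strings with simple complexity and $I(x:y) = O(1)$, then $I(y:x) = O(1)$.

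Randomness cannot hold at every length. Can simple complexity? We say that the \emph{sequence} $X$ has simple complexity if $C^{(2)}(X_n \mid n)$ is bounded. Equivalently, some algorithm, given $n$, enumerates a list of bounded size that contains $f_X(n)$. For two such sequences, $I(X_n : Y_n)$ is bounded exactly when $I(Y_n : X_n)$ is. Computable sequences are examples, and we want to know what the other examples look like.

One might look for them near the two extremes, among the sequences that are almost computable or almost random. We show that there are none there. Call a function $\varphi : \nat \to \mathbb{R}$ \emph{$\eps$-steady} if there is a constant $D$ such that
\begin{equation}
\label{e:steady}
\eps (n-n') - D \;\leq\; \varphi(n) - \varphi(n') \;\leq\; (1-\eps)(n-n') + D \quad \mbox{for all } n' \leq n.
\end{equation}
Call it \emph{steady} if it is $\eps$-steady for some $\eps>0$. Recall that the effective Hausdorff and packing dimensions of $X$ are $\dim X = \liminf f_X(n)/n$ and $\Dim X = \limsup f_X(n)/n$ (see~\cite{DH10}).

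\begin{theorem}[Main Theorem]
\label{t:main}
There is a constant $c_*$, depending only on the universal machine, such that the following hold for all $c \in \nat$.

(a) If $X$ is not computable and $C^{(2)}(X_n \mid n) \leq c$ for all $n$, then $f_X$ is $\eps$-steady for $\eps = 2^{-2^{c+c_*}}$. In particular,
\[
\eps \leq \dim X \leq \Dim X \leq 1-\eps.
\]

(b) Let $c \geq c_*$ and $\eps' = 2^{-2^{c-c_*}}$. For each $\alpha \in \{\eps', 1-\eps'\}$, there is a sequence $X$ with $\dim X = \Dim X = \alpha$ and $C^{(2)}(X_n \mid n) \leq c$ for all $n$.
\end{theorem}

Steadiness turns out to be the only restriction, apart from the obvious one.

\begin{theorem}
\label{t:profiles}
(a) Let $\varphi : \nat \to \nat$. There is a sequence $X$ with simple complexity for which $f_X - \varphi$ is bounded if and only if $C(\varphi(n) \mid n)$ is bounded and $\varphi$ is either bounded or steady.

(b) There is a noncomputable sequence $X$ with simple complexity, $\dim X = \alpha$ and $\Dim X = \beta$ if and only if either $0<\alpha<\beta<1$, or $0<\alpha=\beta<1$ and $\alpha$ is computable from the halting problem.
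\end{theorem}

Thus a computable function is within a constant of some $f_X$ exactly when it is bounded or steady. For instance, $n/2+\sqrt{n}$ occurs, while $\sqrt{n}$, $n/\log n$ and $n-\sqrt{n}$ do not.

By Theorem~\ref{t:main}, a random sequence does not have simple complexity. Its largest values of $C^{(2)}$ can be determined up to a constant.

\begin{theorem}
\label{t:random}
If $X$ is Martin-L\"of random, then for all sufficiently large $M$,
\[
\max_{M/2 \leq n \leq M} C^{(2)}(X_n \mid n) = \log\log M + O(1).
\]
The $O(1)$ term is bounded independently of $X$.
\end{theorem}

What happens if we keep iterating? Let $C^{(1)}(x \mid n) = C(x \mid n)$ and $C^{(k+1)}(x \mid n) = C(C^{(k)}(x \mid n) \mid n)$. The sequences with bounded $C^{(k)}(X_n \mid n)$ form an increasing chain of classes. The first class consists of the computable sequences, and the second is uncountable by Theorem~\ref{t:profiles}(b). Each iterate is at most logarithmic in the preceding one, so one may expect the classes to keep growing. In fact the chain stops.

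\begin{theorem}
\label{t:collapse}
For every sequence $X$ and every $k \geq 2$, $C^{(k)}(X_n \mid n)$ is bounded if and only if $C^{(2)}(X_n \mid n)$ is bounded.
\end{theorem}

Together with Theorem~\ref{t:main}, this gives a Meyer--Loveland theorem of every order: if $\dim X = 0$ and $C^{(k)}(X_n \mid n)$ is bounded for some $k$, then $X$ is computable. At the other end, if $\Dim X = 1$, then no iterate is bounded.

We have not found these questions in the literature. The closest results on the complexity of complexity concern individual strings. G\'acs~\cite{Gac74}, and then Bauwens and Shen~\cite{BS14} with the optimal bound $\log n - O(1)$, constructed $n$-bit strings for which $C(C(x) \mid x)$ is large. Beigel et al.~\cite{BBF06} studied algorithms that list candidates for $C(x)$. Second and third iterates appear in Solovay's formulas relating $C$ to the prefix-free complexity $K$ (see~\cite{Bau13}). The oscillations of initial segment complexity have also been studied in detail (see~\cite{ML71,MY11}). That work measures how deep the dips are, whereas we need to show that their depth cannot be guessed.

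The existence parts of our theorems use a known method, in which a sequence is built block by block while its complexity is steered toward a target. For $K$, sequences of complexity $\alpha n + O(1)$, with computable $\alpha \in (0,1)$, were constructed by Calude, Hay and Stephan~\cite{CHS11}, and a sufficient condition for realizing a given function appears in Barmpalias and Liu~\cite{BL26}. Our main contributions are Theorem~\ref{t:main}(a), with its sharp dependence on $c$, and Theorem~\ref{t:collapse}.

\subsection{Proof techniques}

We start from Martin-L\"of's observation that the length of a prefix can carry information about the prefix. Suppose that on a long interval of lengths, $X$ adds either no information or as much as possible. Let $p$ be a shortest program for the prefix at a suitable end of the interval. If some $j$ digits of $n$ spell the first $j$ bits of $p$, then $f_X$ has a dip of depth about $j$ at $n$.

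Dips alone do not contradict simple complexity, because the list of candidates for $f_X(n)$ might anticipate them. We therefore choose $j$ at random and follow the $j$ bits of $p$ with random digits. The resulting $n$ does not reveal $j$, while $n$ and $f_X(n)$ together determine $j$ up to a constant. On an interval of length $L$ there are about $\log L$ choices for $j$, so $C^{(2)}$ reaches $\log\log L - O(1)$.

For Theorem~\ref{t:collapse}, the prefix $X_n$ is replaced by a number $h(n)$ that changes by a bounded amount at each step. Here the argument above breaks even. Moving $n$ by $2^j$ lets us store $j$ bits in it, but $h(n)$ may acquire $j$ new bits on the way. We obtain a gain by using all distances at once. A point of the graph of $h$ at distance $u$ from $n$ leaves $O(u)$ possibilities for $h(n)$, and we let it give weight $1/(1+u)$ to each of them. Every point spends a bounded weight, while the true value collects a harmonic sum. The ``fat rows'' argument from the proof of the Kolmogorov--Levin theorem, as presented in~\cite{Zim12}, turns this surplus into a shorter description.

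\section{Preliminaries}

\subsection{Notation and background on Kolmogorov complexity}

We fix an optimal machine $U$ and put $C(z \mid w) = \min\{|p| : U(p,w) = z\}$. Numbers and tuples are identified with strings in the usual way, and logarithms are binary. The \emph{first} program with a given input and output is the first one found when the programs under consideration are run in parallel. The \emph{density} of $A \subseteq \zo^\ell$ is $|A|/2^\ell$. Except in Section~\ref{s:collapse}, the constants in $O(\cdot)$ depend on $U$ alone.

Truncating or extending a prefix shows that, for all $n$ and $d$,
\begin{equation}
\label{e:lip}
-O(\log (d+2)) \leq f_X(n+d) - f_X(n) \leq d + O(\log (d+2)).
\end{equation}
In particular $f_X$ has \emph{bounded increments}, meaning that $|f_X(n+1)-f_X(n)|$ is bounded. If $h : \nat \to \nat$ has bounded increments, then so does $n \mapsto C(h(n) \mid n)$. We also use the standard identity
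\begin{equation}
\label{e:own}
C(z \mid w) = C(z \mid w, C(z \mid w)) + O(1).
\end{equation}
To see it, suppose a program for the right side is $d>0$ bits shorter than $C(z \mid w)$. Preceded by a self-delimiting code for $d$, it describes $z$ given $w$ alone, and so $d = O(1)$.

The following known results will be needed. We write $0'$ for the halting problem.
\begin{itemize}
\item $f_X$ is bounded if and only if $X$ is computable~\cite{Lov69}.
\item If $C(A_j) - C(j)$ is bounded above, then the sequence $A$ is computable~\cite{Cha76}. This holds relative to every oracle.
\item $\limsup_{n \to \infty} C(z \mid n) = C^{0'}(z) + O(1)$ for all strings $z$~\cite{Ver02}.
\item If $X$ is Martin-L\"of random, then $n - K(X_n)$ is bounded above (see~\cite{DH10}). Hence $|n - f_X(n)| = O(\log n)$ for all sufficiently large $n$.
\end{itemize}

\subsection{Two counting lemmas}

Both lemmas are folklore. The first says that a random condition does not help, and the second that a prefix of a shortest program is random. ``Determined by $w$'' means computed from $w$ by a fixed algorithm.

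\begin{lemma}
\label{l:cond}
Let $R$ be a finite nonempty set determined by $w$, and let $b,d \in \nat$. If $C(z \mid w,r) \leq b$ for at least a fraction $2^{-d}$ of the elements $r \in R$, then $C(z \mid w) \leq b + O(d+1)$.
\end{lemma}

\begin{proof}
Fewer than $2^{b+d+1}$ strings $z$ satisfy the hypothesis, and they can be enumerated from $w$, $b$ and $d$. Describe $z$ by a self-delimiting code for $d$, followed by the index of $z$ padded to $b+d+1$ bits. The length of the index supplies $b$. \qed
\end{proof}

\begin{lemma}
\label{l:prefix}
Let $p$ be a shortest program for $z$ given $w$, and let $\ell \leq |p|$ be determined by $w$. Let $d \in \nat$, and let $A \subseteq \zo^\ell$ be a set of density at most $2^{-d}$ that is enumerated by an $e$-bit program on input $(w,|p|)$. If the $\ell$-bit prefix of $p$ is in $A$, then $d = O(e+1)$.
\end{lemma}

\begin{proof}
Write self-delimiting codes for $d$ and for the enumerating program. Then write the index of the prefix in $A$, padded to $\ell-d$ bits, and finally the last $|p|-\ell$ bits of $p$. Given $w$, the length of the last part supplies $|p|$, so we can recover $p$ and $z$. Hence $|p| \leq |p| - d + O(e + \log(d+2))$. \qed
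\end{proof}

\section{Proof of the Main Theorem}

\subsection{The gap}

We first prove a statement about a single interval of lengths.

\begin{lemma}
\label{l:window}
There is a constant $c_0$ with the following property. Let $m \in \nat$, $\ell = 2^m$, $L = 8^\ell$ and $N \equiv \ell \pmod L$. Let $f = f_X$ for some sequence $X$. If $f(N) \geq 2\ell$ and $C(f(n) \mid n) \leq m - c_0$ for all $n \in [N,N+L]$, then
\[
0 < f(N+L) - f(N) < L.
\]
\end{lemma}

\begin{proof}
No hidden constant in this proof depends on $c_0$. The hypothesis implies $m \geq c_0$, so we may assume that $\ell$ is large.

The number $\ell$ is the largest power of two dividing $N$, and also the largest dividing $N+L$. Thus each of $N$ and $N+L$ determines $m$, $\ell$, $L$ and the other endpoint. It follows that
\begin{equation}
\label{e:ends}
f(N) - O(1) \leq f(N+L) \leq f(N) + L + O(1).
\end{equation}
Suppose the conclusion fails. We treat the two possibilities together:
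\begin{itemize}
\item if $f(N+L) \leq f(N)$, let $\sigma = 0$, $M = N+L$ and $M' = N$;
\item if $f(N+L) \geq f(N)+L$, let $\sigma = 1$, $M = N$ and $M' = N+L$.
\end{itemize}
The bit $\sigma$ is included in every description below. Put $a = f(M)$. By~(\ref{e:ends}), $a \geq \ell$ and $f(M') = a + \sigma L + O(1)$. Therefore, by~(\ref{e:own}),
\begin{equation}
\label{e:target}
C(X_{M'} \mid M', a) \geq a + \sigma L - O(1).
\end{equation}
Let $p = p_1 \ldots p_a$ be a shortest program for $X_M$ given $M$. Let $q$ be the first program of length at most $m$ that produces $a$ from $M$. It exists by hypothesis, and it can be computed from $M$ and $a$.

\smallskip
\emph{Storing a string in the length.}
Number the pairs consisting of a string of length at most $m$ and a string of length $\ell$, in a canonical way, by nonnegative integers below $2\ell \cdot 2^\ell$. For $y \in \zo^\ell$, let $u$ be the number of the pair $(q,y)$, and put
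\[
n(y) = N + 2\ell u.
\]
We have $\ell + 2\ell u < 4\ell^2 2^\ell \leq L$. So $n(y) \in [N,N+L]$, and its remainder modulo $L$ is $\ell(2u+1)$. Consequently, from $n(y)$ alone we can compute $\ell$, $L$, $u$, $N$, $q$, $y$ and $a$. Conversely, $n(y)$ can be computed from $a$, $y$ and either endpoint.

For $j \in \{0,\ldots,\ell-1\}$ and $r \in \zo^\ell$, consider
\[
y = p_1 \ldots p_j \, r_{j+1} \ldots r_\ell \qquad \mbox{and} \qquad n = n(y).
\]

\emph{The dip has depth at least $j$.}
We describe $X_n$ given $n$. If $\sigma = 1$, we first write the last $n-N$ bits of $X_n$. In both cases we then write $p_{j+1} \ldots p_a$. The decoder knows $a$, so it finds $j$ from the length of this part. It reads $p_1 \ldots p_j$ from $y$, and obtains $X_M$ and then $X_n$. Thus
\begin{equation}
\label{e:up}
f(n) \leq a - j + \sigma(n-N) + O(1).
\end{equation}

\emph{Usually the dip is no deeper.}
We describe $X_{M'}$ given $M',a,j,r$. We first write $p_1 \ldots p_j$, from which the decoder computes $y$ and $n$. If $\sigma=1$, we next write the last $N+L-n$ bits of $X_{N+L}$. We end with a shortest program for $X_n$ given $n$. The length of each part but the last is known before that part is read. Hence
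\[
C(X_{M'} \mid M',a,j,r) \leq j + \sigma(N+L-n) + f(n) + O(1).
\]
By~(\ref{e:target}) and Lemma~\ref{l:cond}, the left side is at least $a+\sigma L - O(1)$ for at least half of the pairs $(j,r)$. For these pairs, combining with~(\ref{e:up}) gives
\[
j = a + \sigma(n-N) - f(n) + O(1).
\]
Since $C(f(n) \mid n) \leq m-c_0$, there is a constant $c_1$ such that these pairs satisfy
\begin{equation}
\label{e:j}
C(j \mid M,a,y) \leq m - c_0 + c_1.
\end{equation}

\emph{The length cannot reveal $j$.}
For every $y \in \zo^\ell$, let $J(y)$ be the set of $j<\ell$ that satisfy~(\ref{e:j}). Then $|J(y)| \leq \eta\ell$, where $\eta = 2^{c_1+1-c_0}$. Let $A$ be the set of strings $x \in \zo^\ell$ such that
\[
j \in J(x_1 \ldots x_j \, r_{j+1} \ldots r_\ell)
\]
for at least half of the pairs $(j,r)$. If $x$, $j$ and $r$ are uniform and independent, then $x_1 \ldots x_j r_{j+1} \ldots r_\ell$ is independent of $j$, so the displayed event has probability at most $\eta$. By Markov's inequality, $A$ has density at most $2\eta$.

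The set $A$ can be enumerated from $M$, $a$ and $c_0$, and we have shown that it contains $p_1 \ldots p_\ell$. Lemma~\ref{l:prefix}, with $w = M$, gives $c_0 - c_1 - 2 = O(\log c_0)$. This is false if $c_0$ is large enough. \qed
\end{proof}

We can now prove Theorem~\ref{t:main}(a). Take $m = c+c_0$, and let $\ell$ and $L$ be as in the lemma. Since $X$ is not computable, $f_X$ is unbounded. It has bounded increments, so $f_X(N_0) \geq 2\ell$ for some $N_0 \equiv \ell \pmod L$. By Lemma~\ref{l:window} and induction,
\[
1 \leq f_X(N+L) - f_X(N) \leq L-1 \quad \mbox{for } N = N_0,\ N_0+L,\ N_0+2L, \ldots
\]
Adding these inequalities, and using bounded increments for the remaining lengths, we see that $f_X$ is $(1/L)$-steady. Finally, $1/L \geq 2^{-2^{c+c_0+2}}$, so (a) holds for every $c_* \geq c_0+2$.

\subsection{The gap is optimal}

\begin{lemma}
\label{l:block}
There is a constant $c_2$ such that, for every string $x$ of length $N$ and all integers $L \geq 2$ and $0 \leq b \leq L$, some $u \in \zo^b$ satisfies
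\[
\left| C(xu0^{L-b} \mid N+L) - C(x \mid N) - b \right| \leq c_2 \log L.
\]
\end{lemma}

\begin{proof}
Choose $u$ so that $t = C(xu0^{L-b} \mid N+L)$ is maximal. Clearly $t \leq C(x \mid N) + b + O(\log L)$. Consider the strings $x'$ of length $N$ all of whose $2^b$ extensions $x'u'0^{L-b}$ have complexity at most $t$ given $N+L$. There are fewer than $2^{t+1-b}$ of them, $x$ is one of them, and they can be enumerated from $N,L,b,t$. We describe $x$ by $L$, $b$ and its index, padded to $t+1-b$ bits so that it supplies $t$. This gives $C(x \mid N) \leq t - b + O(\log L)$. \qed
\end{proof}

\begin{lemma}
\label{l:realize}
For every steady $\varphi$ there is a sequence $X$ such that $f_X - \varphi$ is bounded. If $\varphi(n) = \eps n$ or $\varphi(n) = (1-\eps)n$, where $\eps = 2^{-\ell}$ for an integer $\ell \geq 1$, then we can have $|f_X(n) - \varphi(n)| = O(\ell)$ for all $n$.
\end{lemma}

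\begin{proof}
Let $\eps$ and $D$ be as in~(\ref{e:steady}). We may assume $\varphi(0) = 0$. Choose $L \geq 2$ so that $\eps L \geq D+E$, where $E = c_2 \log L + 1$. We build $X$ in blocks of length $L$, keeping $|f_X(N) - \varphi(N)| \leq E$ at the multiples $N$ of $L$. This holds at $N=0$ if $c_2$ is taken large enough. If it holds at $N$, then
\[
0 \leq \eps L - D - E \leq \varphi(N+L) - f_X(N) \leq (1-\eps)L + D + E \leq L.
\]
So Lemma~\ref{l:block}, with $b = \lfloor \varphi(N+L) - f_X(N) \rfloor$, provides the next block. Both $f_X$ and $\varphi$ have bounded increments, and the first claim follows.

For the second claim we can take $D=0$ and $L = O(\ell 2^\ell)$. Then $\eps L$, $E$ and $\log L$ are all $O(\ell)$. For $0 \leq t \leq L$, inequality~(\ref{e:lip}) gives
\begin{align*}
f_X(N) - O(\ell) &\leq f_X(N+t) \leq f_X(N+L) + O(\ell),\\
f_X(N+L) - (L-t) - O(\ell) &\leq f_X(N+t) \leq f_X(N) + t + O(\ell).
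\end{align*}
Use the first line if $\varphi(n) = \eps n$ and the second if $\varphi(n) = (1-\eps)n$. In both cases $|f_X(N+t) - \varphi(N+t)| \leq \eps L + O(\ell) = O(\ell)$. \qed
\end{proof}

To prove Theorem~\ref{t:main}(b), let $m = c-c_*$ and apply Lemma~\ref{l:realize} with $\ell = 2^m$ and $\varphi(n) = \alpha n$. Both dimensions of the resulting sequence equal $\alpha$. For some constant $c_3$, the integer $f_X(n) - \lfloor \alpha n \rfloor$ and the choice between $\eps'$ and $1-\eps'$ can be written together on exactly $m+c_3$ bits. The length of this description supplies $m$, and hence $\alpha$. So $C^{(2)}(X_n \mid n) \leq m + O(1)$, which is at most $c$ if $c_*$ is large enough.

\section{Growth rates, dimensions and random sequences}

\subsection{Proof of Theorem~\ref{t:profiles}}

(a) If $f_X-\varphi$ is bounded, then $X$ has simple complexity exactly when $C(\varphi(n) \mid n)$ is bounded. If $X$ has simple complexity, then $f_X$ is bounded or steady by Theorem~\ref{t:main}(a), and the same is then true of $\varphi$. Conversely, a bounded $\varphi$ is realized by any computable sequence, and a steady one by Lemma~\ref{l:realize}.

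\smallskip
(b) Let $X$ be noncomputable with simple complexity. Theorem~\ref{t:main}(a) gives $0 < \alpha \leq \beta < 1$. Suppose that $\alpha = \beta$. We may assume that $\alpha$ is irrational, and we let $A$ be its binary expansion. For each $j$ and all large $n$, the string $A_j$ consists of the first $j$ digits of $f_X(n)/n$. Hence $C(A_j \mid n) \leq C(j \mid n) + c'$ for all large $n$, where $c'$ does not depend on $j$. Taking the limit superior over $n$ and using~\cite{Ver02}, we find that $C^{0'}(A_j) - C^{0'}(j)$ is bounded above. By~\cite{Cha76}, $A$ is computable from $0'$.

For the converse, by (a) it is enough to find a steady $\varphi$ such that $C(\varphi(n) \mid n)$ is bounded, $\liminf \varphi(n)/n = \alpha$ and $\limsup \varphi(n)/n = \beta$. Fix a positive rational $\eps < \min(\alpha, 1-\beta)$.

If $\alpha = \beta$ is computable from $0'$, then it is the limit of a computable sequence of rationals $\alpha_i \in [\eps,1-\eps]$. We take $\varphi(n) = \lfloor \alpha_1 + \cdots + \alpha_n \rfloor$.

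If $\alpha<\beta$, fix a rational $\gamma \in (\alpha,\beta)$. Let $\gamma_1, \gamma_2, \ldots$ be a computable list of the rationals in $(\eps,1-\eps) \setminus \{\gamma\}$ in which each appears infinitely often. We define a continuous piecewise linear function $\psi$ on consecutive intervals $J_1, J_2, \ldots$, starting from $\psi(1) = \gamma$. On $J_i$, the graph of $\psi$ leaves the line $t \mapsto \gamma t$ with one of the slopes $\eps$, $1-\eps$, continues until it meets the line $t \mapsto \gamma_i t$, and returns to the first line with the other slope. All breakpoints are rational and can be computed. The ratio of the endpoints of $J_i$ exceeds $1$ and depends only on $\gamma_i$, so the intervals cover $[1,\infty)$.

Let $\varphi(n) = \lfloor \psi(n) \rfloor$ if $n$ lies in some $J_i$ with $\gamma_i \in [\alpha,\beta]$, and let $\varphi(n) = \lfloor \gamma n \rfloor$ otherwise. This function is $\eps$-steady and has the required lower and upper limits. Given $n$, one bit suffices to specify $\varphi(n)$.

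\subsection{Proof of Theorem~\ref{t:random}}

For large $n$ we have $|n - f_X(n)| = O(\log n)$. Writing down this difference shows that $C^{(2)}(X_n \mid n) \leq \log\log n + O(1)$.

For the lower bound, let $m$ be the largest integer such that $L = 8^{\ell} \leq \sqrt{M}$, where $\ell = 2^m$. Then $m \geq \log\log M - 4$. The range $[M/2,M]$ contains at least $\sqrt{M}/2 - 2$ consecutive intervals $[N,N+L]$ with $N \equiv \ell \pmod L$. Across all of them, $n - f_X(n)$ changes by only $O(\log M)$. So, for large $M$, one of them has $f_X(N+L) - f_X(N) \geq L$. It also has $f_X(N) \geq 2\ell$. By Lemma~\ref{l:window}, it contains an $n$ with $C^{(2)}(X_n \mid n) > m - c_0$.

\section{The collapse of the higher orders}
\label{s:collapse}

Theorem~\ref{t:collapse} is a consequence of the following statement about arbitrary slowly changing functions.

\begin{proposition}
\label{p:lip}
Let $h : \nat \to \nat$ have bounded increments, and let $g(n) = C(h(n) \mid n)$. If $C(g(n) \mid n)$ is bounded, then $g$ is bounded.
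\end{proposition}

Indeed, for $k \geq 3$ the function $h(n) = C^{(k-2)}(X_n \mid n)$ has bounded increments. So if $C^{(k)}(X_n \mid n)$ is bounded, then so is $C^{(k-1)}(X_n \mid n)$, and we can descend to order two. The other implication in Theorem~\ref{t:collapse} is immediate.

We turn to the proof of the proposition. Fix integers $\Lambda \geq 1$ and $c$ such that $|h(n+1)-h(n)| \leq \Lambda$ and $C(g(n) \mid n) \leq c$ for all $n$. \emph{In this section, hidden constants may depend on $\Lambda$ and $c$.} Let
\[
T(n) = \{v \in \nat : C(v \mid n) \leq c\} \qquad \mbox{and} \qquad s = 2^{c+1}.
\]
The list $T(n)$ can be enumerated from $n$, contains $g(n)$, and has fewer than $s$ elements.

To a positive integer $B$ we associate the parameters
\[
\ell = 2^{3B}, \qquad L = 2^\ell, \qquad D = \ell^2.
\]
A \emph{$B$-window} is an interval $[N,N+L)$ in which $N$ is a multiple of $L$. We say that $n$ has a \emph{$B$-gap} if the difference of some two elements of $T(n)$ lies in $[B,2D]$.

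\begin{lemma}
\label{l:gaps}
There is a $\rho>0$ such that the following holds for all sufficiently large $B$. If $g \geq 3\ell$ throughout a $B$-window, then at least a fraction $\rho$ of the numbers in that window have a $B$-gap.
\end{lemma}

The lemma implies Proposition~\ref{p:lip} as follows. Take $r > s^2/\rho$ and large numbers $B_1 < \cdots < B_r$, with associated parameters $\ell_i$ and $D_i$, such that $B_{i+1} > 2D_i$. Suppose that $g$ is unbounded. Since $g$ has bounded increments, $g \geq 3\ell_r$ throughout some $B_r$-window. For each $i$, this window is a disjoint union of $B_i$-windows, so at least a fraction $\rho$ of its elements have a $B_i$-gap. Hence some $n$ has a $B_i$-gap for more than $s^2$ values of $i$. This is impossible, because the intervals $[B_i,2D_i]$ are disjoint and $T(n)$ has fewer than $s^2$ differences.

\begin{proof}[of Lemma~\ref{l:gaps}]
Let $\rho = 2^{-d}$ and $\delta = \rho/(4s)$, where $d$ will be fixed in Step~1, independently of $B$. Suppose that $g \geq 3\ell$ on the $B$-window $[N,N+L)$, and that less than a fraction $\rho$ of its elements have a $B$-gap. We identify the numbers $t \in [0,L)$ with $\ell$-bit strings, and write $h_t$, $g_t$, $T_t$ for $h(N+t)$, $g(N+t)$, $T(N+t)$. Specifying $t-t'$ and $h_t - h_{t'}$ shows that $|g_t - g_{t'}| = O(\ell)$. So for large $B$,
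\begin{equation}
\label{e:osc}
|g_t - g_{t'}| \leq D \quad \mbox{for all } t,t' \in [0,L).
\end{equation}

Cut the integers into intervals of length $2\Lambda L$, called \emph{bands}, either at the even multiples of $\Lambda L$ or at the odd ones. Any two values $h_t$ differ by less than $\Lambda L$, so for one of the two choices they all lie in a single band $z$. Let $w$ consist of $N$, $B$ and a bit recording this choice. Put $G = C(z \mid w)$, and let $p$ be the first program of length $G$ that produces $z$ from $w$.

A position inside a band takes $\ell+O(1)$ bits, so $3\ell \leq g_0 \leq G + \ell + O(\log B)$. Thus $G \geq \ell$ for large $B$. Let $t^*$ be the $\ell$-bit prefix of $p$, and put
\[
a = g_{t^*}.
\]
We will describe $h_{t^*}$, given $N+t^*$, with fewer than $a$ bits, which is a contradiction. For $1 \leq j \leq \ell$, let $Q_j(t)$ be the interval of the form $[i2^j,(i+1)2^j)$ that contains $t$.

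\smallskip
\emph{Step 1. For $j = \ell$, and for more than half of the $j \in \{1,\ldots,\ell\}$,}
\begin{equation}
\label{e:many}
|\{t \in Q_j(t^*) : g_t < a+B\}| > \delta 2^j.
\end{equation}

Call $v \in \nat$ \emph{low} for an interval $Q$ if $T_t$ meets $[v+B,v+D]$ for at least a fraction $1-\delta$ of the $t \in Q$. Let $A_j$ be the set of those $t$ for which $T_t$ contains a number that is low for $Q_j(t)$. We claim that $A_j$ has density at most $2\rho$.

Fix one of the intervals $Q = Q_j(t)$. For each $i$ such that $[iD,(i+1)D)$ contains a number that is low for $Q$, let $v_i$ be the largest such number. Each of these $i$ accounts for at least $|Q|/2$ pairs $(t,v')$ with $t \in Q$ and $v' \in T_t \cap [iD,(i+2)D)$. There are at most $s|Q|$ pairs with $t \in Q$ and $v' \in T_t$, and each is counted at most twice. So there are at most $4s$ numbers $v_i$.

Discard every $t \in Q$ for which $T_t$ misses one of the intervals $[v_i+B,v_i+D]$. This removes at most $4s\delta|Q| = \rho|Q|$ elements. Let $t \in Q \cap A_j$ be one that remains. Then $T_t$ contains a low number $v$, which lies in some $[iD,(i+1)D)$, and it also contains some $v' \in [v_i+B,v_i+D]$. Since $B \leq v'-v \leq 2D$, the number $N+t$ has a $B$-gap. Summing over the intervals $Q$ proves the claim.

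Let $A$ consist of $A_\ell$ and of all $t$ that belong to at least half of $A_1,\ldots,A_\ell$. Its density is at most $6\rho < 2^{3-d}$. Lowness is preserved when elements are added to the lists, so $A$ can be enumerated from $w$ and $d$. If $t^* \in A$, then Lemma~\ref{l:prefix} gives $d-3 = O(\log d)$, with a constant that does not depend on $B$. We fix $d$ so large that this fails. Then $t^* \notin A$, and from now on $\rho$ and $\delta$ are constants.

If $t^* \notin A_j$, then $a$, which belongs to $T_{t^*}$, is not low for $Q_j(t^*)$. So $T_t$ misses $[a+B,a+D]$ for more than $\delta 2^j$ elements $t \in Q_j(t^*)$. For these $t$ we have $g_t < a+B$, by~(\ref{e:osc}) and because $g_t \in T_t$. This completes Step~1.

\smallskip
\emph{Step 2. $|G-a| = O(B)$.}

Given $N+t^*$, with $O(\log B)$ more bits we know $w$ and $t^*$. Then $h_{t^*}$ is described by its position in its band, followed by the last $G-\ell$ bits of $p$. So $a \leq G + O(\log B)$. In the other direction, (\ref{e:many}) for $j=\ell$ shows that $C(z \mid w,t) \leq a+B+O(1)$ for more than a fraction $\delta$ of all $t \in [0,L)$. By Lemma~\ref{l:cond}, $G \leq a+B+O(1)$.

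\smallskip
\emph{Step 3. A short description of $h_{t^*}$.}

For a number $y$, let $\tau(y)$ be the $\ell$-bit prefix of the first program of length $G$ that produces the band of $y$ from $w$. It is undefined if there is no such program. The function $\tau$ is partial computable given $w$ and $G$, and $\tau(h_t) = t^*$ for every $t$. Let
\[
S = \{(t,y) : 0 \leq t < L,\ C(y \mid N+t) < a+B\}.
\]
Then $|S| < 2^{\ell+a+B}$.

We place weights in a table whose rows are indexed by $[0,L)$ and whose columns are indexed by the integers. For each $(t,y) \in S$ such that $\tau(y)$ is defined, let $u = |t-\tau(y)|$, and add the weight $1/(1+u)$ to every cell
\[
(\tau(y),y') \quad \mbox{with } |y'-y| \leq \Lambda u.
\]
One pair contributes $(2\Lambda u+1)/(1+u) \leq 2\Lambda$ in all. So the whole table has weight at most $2\Lambda \cdot 2^{\ell+a+B}$.

If $g_t < a+B$, then $(t,h_t) \in S$. Since $|h_{t^*} - h_t| \leq \Lambda|t-t^*|$, this pair adds $1/(1+|t-t^*|)$ to the cell $(t^*,h_{t^*})$. Also, $t \in Q_j(t^*)$ implies $2^j \geq 1+|t-t^*|$, and therefore
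\[
\frac{1}{1+|t-t^*|} \;\geq\; \frac12 \sum_{j \,:\, t \in Q_j(t^*)} 2^{-j}.
\]
We sum this over the $t$ with $g_t < a+B$ and apply Step~1. It follows that the cell $(t^*,h_{t^*})$ has weight greater than $\delta\ell/4$.

Call a cell \emph{heavy} if its weight exceeds $\delta\ell/4$. The heavy cells can be enumerated from $w$, $G$ and $a$. Since $\ell = 2^{3B}$, their number is $O(2^{\ell+a-2B})$. Call a row \emph{fat} if it has more than $2^{a-B}$ heavy cells. The fat rows have density $O(2^{-B})$, and by Step~2 they can be enumerated from $(w,G)$ with $O(\log B)$ additional bits. By Lemma~\ref{l:prefix}, row $t^*$ is not fat when $B$ is large.

Now we describe $h_{t^*}$ given $N+t^*$. We first write $B$, the bit that specifies the bands, and $G-a$, in self-delimiting form. This takes $O(\log B)$ bits and supplies $w$ and $t^*$. We then write the index of $(t^*,h_{t^*})$ in the enumeration of the heavy cells of row $t^*$, padded to $a-B$ bits. Its length supplies $a$, and hence $G$, so the decoder can run the enumeration. We obtain
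\[
a = C(h_{t^*} \mid N+t^*) \leq a - B + O(\log B),
\]
which is false for large $B$. \qed
\end{proof}

\section{Final remarks}

Steadiness is a local condition, so Theorem~\ref{t:main} also excludes many sequences of intermediate dimension. For example, a run of $d$ zeros raises $f_X$ by only $O(\log d)$. Hence a noncomputable sequence with arbitrarily long runs of zeros does not have simple complexity, and by Theorem~\ref{t:collapse} none of its iterates $C^{(k)}(X_n \mid n)$ is bounded.

The bounds in Theorems~\ref{t:main} and~\ref{t:random} are sharp up to their $O(1)$ terms, but Theorem~\ref{t:collapse} is only qualitative. Its proof uses many scales, each exponentially larger than the one before. So it turns a bound $c$ on $C^{(3)}(X_n \mid n)$ into a bound on $C^{(2)}(X_n \mid n)$ that is a tower of exponentials whose height depends on $c$. We do not know the true dependence.

\begin{thebibliography}{BBF+06}

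\bibitem[Bau13]{Bau13}
B.~Bauwens.
Relating and contrasting plain and prefix Kolmogorov complexity.
arXiv:1311.2092, 2013.

\bibitem[BBF+06]{BBF06}
R.~Beigel, H.~Buhrman, P.~Fejer, L.~Fortnow, P.~Grabowski, L.~Longpr\'e, A.~Muchnik, F.~Stephan, and L.~Torenvliet.
Enumerations of the Kolmogorov function.
\emph{J. Symbolic Logic}, 71:501--528, 2006.

\bibitem[BL26]{BL26}
G.~Barmpalias and L.~Liu.
Cardinality of the $K$-cones below a non infinitely often $K$-trivial.
arXiv:2610.39172, 2026.

\bibitem[BS14]{BS14}
B.~Bauwens and A.~Shen.
Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity.
\emph{J. Symbolic Logic}, 79:620--632, 2014. arXiv:1202.6668.

\bibitem[Cha76]{Cha76}
G.~J. Chaitin.
Information-theoretic characterizations of recursive infinite strings.
\emph{Theoret. Comput. Sci.}, 2:45--48, 1976.

\bibitem[CHS11]{CHS11}
C.~S. Calude, N.~J. Hay, and F.~Stephan.
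Representation of left-computable $\eps$-random reals.
\emph{J. Comput. System Sci.}, 77:812--819, 2011.

\bibitem[DH10]{DH10}
R.~Downey and D.~Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem[G\'ac74]{Gac74}
P.~G\'acs.
On the symmetry of algorithmic information.
\emph{Soviet Math. Dokl.}, 15:1477--1480, 1974.

\bibitem[Lov69]{Lov69}
D.~W. Loveland.
A variant of the Kolmogorov concept of complexity.
\emph{Information and Control}, 15:510--526, 1969.

\bibitem[ML71]{ML71}
P.~Martin-L\"of.
Complexity oscillations in infinite binary sequences.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 19:225--230, 1971.

\bibitem[MY11]{MY11}
J.~S. Miller and L.~Yu.
Oscillation in the initial segment complexity of random reals.
\emph{Adv. Math.}, 226:4816--4840, 2011.

\bibitem[Ver02]{Ver02}
N.~K. Vereshchagin.
Kolmogorov complexity conditional to large integers.
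\emph{Theoret. Comput. Sci.}, 271:59--67, 2002.

\bibitem[Zim11]{Zim11}
M.~Zimand.
Symmetry of information and bounds on nonuniform randomness extraction via Kolmogorov extractors.
In \emph{IEEE Conference on Computational Complexity}, 2011. arXiv:1103.5669.

\bibitem[Zim12]{Zim12}
M.~Zimand.
Symmetry of information: a closer look.
arXiv:1206.5184, 2012.

\end{thebibliography}

\end{document}
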